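\documentclass[reqno]{amsproc}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}[1]{{\mathrm{in}(#1)}}
\newcommand{\out}[1]{{\mathrm{out}(#1)}}
\newcommand{\pa}[1]{{\mathrm{pa}(#1)}}
\newcommand{\pst}[1]{{\mathrm{pst}(#1)}}
\newcommand{\conv}{\operatorname{conv}}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand{\theenumi}{(\alph{enumi})}

\begin{document}

\title[Finite hidden variables]{Finite hidden variables on arbitrary causal structure: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

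\begin{abstract}
Fritz has shown that a classical correlation on a directed acyclic graph, with hidden variables on arbitrary measurable spaces, is a limit of classical correlations whose hidden variables take finitely many values. We give a short proof, which yields equality instead of approximation. It passes through the nodes once, from past to future, so that each node has only finitely many possible inputs when its turn comes. In contrast to the known route through networks of independent sources, it requires neither standard Borel spaces nor a representation of the gates in terms of independent noise.

Two conjectures of Fritz follow: classical correlations are quantum, and all their randomness can be placed at the nodes without parents.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The hidden variable in Bell's theorem~\cite{Bell} may range over any probability space, but a finite one always suffices~\cite{Fine}. When Fritz~\cite{Fritz} extended Bell scenarios to arbitrary directed acyclic graphs, the corresponding question turned out to be harder. Now there is a hidden variable on every edge, and every node turns its incoming hidden variables into outgoing ones by an arbitrary Markov kernel. The central technical theorem of his paper~\cite[Thm.~4.4]{Fritz} says that each correlation obtained in this way can be approximated, to any accuracy, using finite hidden variable spaces. His proof removes a childless node, coarse-grains its inputs by approximating measurable sets with unions of rectangles, absorbs these inputs into the outcomes of the parents, and proceeds by induction. He left open whether the approximation can be avoided.

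Since then, Rosset, Gisin and Wolfe~\cite{RGW} have found an exact result for networks in which all hidden variables come from independent sources. The correlation is an average over the value of any one source, and by convexity this average can be replaced by a finite one. Theirs is the closest earlier work, and the idea of using convexity is taken from it. Fraser~\cite[App.~B]{Fraser} extended the argument to general causal structures, after using a reduction of Evans~\cite{Evans} to make the latent variables parentless. Zhang, Tian and Bareinboim~\cite{ZTB} have treated counterfactuals in structural causal models, and most recently Becsi and Hoban~\cite[App.~B]{BH} have treated quasiprobabilities. In all of these arguments, the variables that are made finite have no parents.

The simplest proof of Fritz's theorem that we can extract from this literature therefore has four stages. One first replaces the given measurable spaces by standard Borel ones. Next, one writes each kernel as a measurable function of its input and independent noise~\cite[Lem.~3.22]{Kallenberg}. Then one applies the argument of~\cite{RGW} to each noise variable, and finally one translates back to variables on the edges. The first stage is needed because the second uses the Borel hypothesis; whether such a representation exists in general was left open in~\cite{FritzMarkov}.

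This note does two things:
\begin{enumerate}
\item It proves Fritz's theorem, in exact form, with the convexity step alone. The other three stages serve to deal with a kernel on infinitely many inputs at once. We observe that this situation never arises if the nodes are treated in causal order. To make sure that a new gate uses only its own input, we require it to work for all of the finitely many earlier histories simultaneously.
\item It records the consequences for two conjectures of~\cite{Fritz}, which were established there for finite hidden variable spaces only.
\end{enumerate}

\subsection*{Summary and statement of results}

Section~\ref{secdef} recalls what a classical correlation is, writing the defining integral as a recursion. Section~\ref{secfinite} contains Theorem~\ref{main}: \textit{every classical correlation on every finite directed acyclic graph has a model with finite hidden variable spaces.} Its only auxiliary result is Lemma~\ref{richter}, a classical fact about a single probability measure which we prove in one paragraph. Remark~\ref{approx} shows that Fritz's approximate statement does not even require this lemma.

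The next two sections are applications and play no part in that proof. Corollary~\ref{quantum} shows that classical correlations are quantum, which is~\cite[Conj.~6.4]{Fritz}. Corollary~\ref{normal} bounds the size of the hidden variable spaces and makes all gates with an input deterministic, which settles~\cite[Conj.~4.5]{Fritz}. It also recovers the equivalence with hidden Bayesian networks~\cite[Thm.~7.3]{Fritz}. Appendix~\ref{appkernel} explains why the definitions make sense and agree with Fritz's.

\subsection*{Terminology and notation}

Throughout, $G=(V,E)$ is a finite directed acyclic graph. We number its nodes as $V=\{1,\ldots,n\}$ in such a way that every edge leads from a smaller to a larger number. For $v\in V$, we write
\begin{align*}
\inc{v},\ \out{v} &:= \text{the sets of edges entering and leaving } v,\\
\pa{v} &:= \text{the set of parents of } v,\\
\pst{v} &:= \text{the set consisting of $v$ and all its ancestors}.
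\end{align*}
A node without parents is a \textbf{root}. Each node has an outcome $o[v]$ in a finite set $O_v$. A set used as an index denotes a tuple or a product, as in $o[V]\in O_V=\prod_{v} O_v$, and an empty product is a one-point space.

\subsection*{Disclaimer}

What we claim as new is the proof. The exact statement is also within reach of the four stages above, and experts are likely to regard it as known. For independent sources our argument essentially reduces to that of~\cite{RGW}; the point is that the general case takes no more work.

Lemma~\ref{richter} is usually attributed to Richter~\cite{Richter}, and its proof is the standard one~\cite[Thm.~8.1]{Schmuedgen}. Beiglb\"ock and Nutz~\cite[Thm.~5.1]{BN} have applied it over several time steps to replace a martingale by a finitely supported one. In their setting each step may depend on the entire past, so that there is no graph to be respected. We have nothing to add to the categorical results of~\cite[Sec.~5]{Fritz}.

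\section{What is a classical correlation?}
\label{secdef}

Each node receives hidden variables along its incoming edges. From these, it randomly generates an outcome and one hidden variable for each outgoing edge.

\begin{defn}
A \textbf{model} on $G$ consists of a measurable space $X_e$ for each edge $e$ and, for each node $v$, a Markov kernel $K_v$ from $X_{\inc{v}}$ to
\[
Z_v := O_v\times X_{\out{v}},
\]
called the \textbf{gate} at $v$. The model is \textbf{finite} if each $X_e$ is a finite set with all subsets measurable.
\end{defn}

We run the gates in the order $1,\ldots,n$. The outputs of the first $v$ gates form a \textbf{history}
\[
h=(z_1,\ldots,z_v)\ \in\ H_v := Z_1\times\cdots\times Z_v .
\]
Since every edge into $v$ starts at an earlier node, the input of $v$ is among the components of any $h\in H_{v-1}$. We denote it by $\lambda_{\inc{v}}(h)$.

Let $F_v(h)\in[0,1]^{O_V}$ be the distribution of the joint outcome when the remaining gates are run starting from $h\in H_v$. Formally, $F_n(h)$ is the point mass at the tuple of outcomes contained in $h$, and for $v=n,\ldots,1$ we put
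\begin{equation}
\label{rec}
F_{v-1}(h) := \int_{Z_v} F_v(h,z)\, K_v\big(dz\,|\,\lambda_{\inc{v}}(h)\big), \qquad h\in H_{v-1}.
\end{equation}
These functions are measurable and defined at every history. As $H_0$ has one point, $F_0$ is a single distribution on $O_V$.

\begin{defn}
A distribution $P(o[V])$ is a \textbf{classical correlation} if $P=F_0$ for some model.
\end{defn}

This is~\cite[Def.~4.1]{Fritz}, with the integral carried out one node at a time; see Appendix~\ref{appkernel}. For a finite model, expanding the recursion gives
\begin{equation}
\label{finitesum}
P(o[V]) = \sum_{\lambda_E\in X_E}\ \prod_{v\in V} K_v\big(o[v],\lambda_{\out{v}}\,|\,\lambda_{\inc{v}}\big).
\end{equation}

\section{Classical correlations with finite hidden variables}
\label{secfinite}

According to Lemma~\ref{richter}, a probability measure can be replaced by a finitely supported one without changing the integrals of finitely many given bounded measurable functions. We apply this once for each input of each gate.

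\begin{thm}
\label{main}
Every classical correlation on $G$ arises from a finite model. Given any model for it, with spaces $X_e$, the finite spaces can be chosen to be subsets $X'_e\subseteq X_e$.
\end{thm}

Fritz's theorem asks only for a finite model whose correlation $P'$ satisfies $|P(o[V])-P'(o[V])|<\eps$ for all $o[V]$, so it follows with $P'=P$.

\begin{proof}
Let $F_0,\ldots,F_n$ be the functions of the given model; they stay fixed throughout. For $v=1,\ldots,n$ in turn, we choose a new gate $K'_v$ and finite nonempty sets $X'_e\subseteq X_e$ for $e\in\out{v}$. We write $Z'_v:=O_v\times X'_{\out{v}}$ and $H'_v:=Z'_1\times\cdots\times Z'_v$.

When we arrive at $v$, the sets $H'_{v-1}$ and $X'_{\inc{v}}$ are already defined and finite. Hence
\[
f(z) := \big(F_v(h,z)\big)_{h\in H'_{v-1}}
\]
is a bounded measurable function from $Z_v$ to a finite-dimensional vector space. For each $\lambda\in X'_{\inc{v}}$, Lemma~\ref{richter} provides a finitely supported probability distribution $K'_v(\,\cdot\,|\lambda)$ on $Z_v$ with
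\begin{equation}
\label{match}
\sum_z f(z)\,K'_v(z|\lambda) = \int_{Z_v} f(z)\,K_v(dz|\lambda).
\end{equation}
For $e\in\out{v}$, let $X'_e$ consist of the $e$-components of all points in these finitely many finite supports. Then $K'_v$ is a stochastic matrix from $X'_{\inc{v}}$ to $Z'_v$, and we move on to the next node.

This results in a finite model. For $h\in H'_{v-1}$, the $h$-component of~\eqref{match} at $\lambda=\lambda_{\inc{v}}(h)$ says that
\begin{equation}
\label{newrec}
\sum_{z\in Z'_v} F_v(h,z)\,K'_v\big(z\,|\,\lambda_{\inc{v}}(h)\big) = F_{v-1}(h).
\end{equation}
So the restrictions of the $F_v$ to the $H'_v$ obey the recursion~\eqref{rec} of the new model, and they have the required values at $v=n$. The two models therefore have the same $F_0$.
\end{proof}

\begin{rem}
Putting all histories into the one function $f$ is what preserves the causal structure. If we applied the lemma to each $F_v(h,\cdot)$ separately, the new gate would depend on the whole of $h$, including hidden variables that never reach $v$. Note also that $H'_{v-1}$ may contain histories which the original model never produces. They do no harm, since~\eqref{rec} holds at every point.
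\end{rem}

\begin{rem}
\label{approx}
For Fritz's approximate statement, rounding can take the place of Lemma~\ref{richter}. The function $f$ takes values in a cube, which we partition into finitely many boxes of side at most $\delta$. Choose one point in each nonempty preimage of a box, and define $K'_v(\,\cdot\,|\lambda)$ by moving the $K_v(\,\cdot\,|\lambda)$-mass of that preimage to the chosen point. Then~\eqref{match} and~\eqref{newrec} hold up to $\delta$ in each coordinate. Averaging does not increase a uniform error, so by downward induction the functions $F'_v$ of the new model satisfy $\|F'_v(h)-F_v(h)\|_\infty\le(n-v)\delta$ for all $h\in H'_v$. Taking $\delta<\eps/n$ proves~\cite[Thm.~4.4]{Fritz} without any convex geometry.
\end{rem}

\section{Quantum correlations}
\label{secquantum}

To define a \textbf{quantum correlation}~\cite[Sec.~6]{Fritz}, one puts a Hilbert space on each edge and a quantum instrument on each node. The instrument at $v$ is a family of completely positive maps from the incoming to the outgoing systems, indexed by $O_v$, whose sum preserves the trace. Composing the maps indexed by $o[V]$ along the graph gives the number $P(o[V])$.

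\begin{cor}
\label{quantum}
All classical correlations on $G$ are quantum correlations.
\end{cor}

\begin{proof}
Take a finite model by Theorem~\ref{main}. From here on, the argument is Fritz's partial proof of~\cite[Conj.~6.4]{Fritz}. Put $\C^{X_e}$ on the edge $e$, and assign to the outcome $o\in O_v$ the completely positive map with Kraus operators
\[
\sqrt{K_v(o,\lambda'|\lambda)}\ |\lambda'\rangle\langle\lambda|, \qquad \lambda\in X_{\inc{v}},\ \lambda'\in X_{\out{v}}.
\]
The sum of these maps over $o$ preserves the trace because $K_v$ is stochastic. The map for $o$ sends $|\lambda\rangle\langle\lambda|$ to $\sum_{\lambda'}K_v(o,\lambda'|\lambda)\,|\lambda'\rangle\langle\lambda'|$. Thus the joint state stays diagonal as we apply the maps at $v=1,\ldots,n$, and their composite is the sum~\eqref{finitesum}.
\end{proof}

\section{Deterministic gates and hidden Bayesian networks}
\label{sechbn}

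A \textbf{hidden Bayesian network}~\cite[Sec.~7]{Fritz} has its hidden variables on the nodes. Each $\mu_v$ lies in a measurable space $Y_v$ and is drawn from a Markov kernel $L_v(d\mu_v|\mu_{\pa{v}})$, and the outcome is drawn from a Markov kernel $M_v(o[v]|\mu_v)$. The resulting distribution is
\begin{equation}
\label{hbn}
P(o[V]) = \int L_1(d\mu_1)\cdots\int L_n(d\mu_n|\mu_{\pa{n}})\ \prod_{v\in V} M_v(o[v]|\mu_v).
\end{equation}
Once a finite model is available, two known devices bring it into a normal form. One is to move randomness into the past by means of random function tables, as in~\cite{Fine} and~\cite[Sec.~4]{Fritz}. The other is the use of Carath\'eodory's theorem in~\cite{RGW}. That theorem states that a point in the convex hull of a subset of a $(d-1)$-dimensional affine space is a convex combination of at most $d$ points of the subset~\cite[Thm.~17.1]{Rockafellar}.

\begin{cor}
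\label{normal}
Let $R$ be the set of roots and $d:=|O_V|$. For a distribution $P$ on $O_V$, the following are equivalent:
\begin{enumerate}
\item\label{na} $P$ is a classical correlation.
\item\label{nb} There are independent random variables $(\xi_r)_{r\in R}$, each taking at most $d$ values, and functions $g_v$ such that $P$ is the joint distribution of the variables $g_v(\xi_{R\cap\pst{v}})$.
\item\label{nc} $P$ arises from a hidden Bayesian network.
\end{enumerate}
In this case, $P$ has a model with $|X_e|\le d^{|R|}$ for all $e$, in which $K_v(\,\cdot\,|\lambda)$ is a point mass for every $v\notin R$ and every input $\lambda$.
\end{cor}

\begin{proof}
\ref{na}$\Rightarrow$\ref{nb}: Take a finite model by Theorem~\ref{main}. Independently for all $v$ and $\lambda\in X_{\inc{v}}$, draw $T_v(\lambda)\in Z_v$ from $K_v(\,\cdot\,|\lambda)$, and let each node $v$ answer its input by looking it up in the table $T_v$. A given history $h=(z_1,\ldots,z_n)$ occurs exactly when each $T_v$ has the entry $z_v$ at the input specified by $h$. By independence, the outcomes have the distribution~\eqref{finitesum}. Moreover, $o[v]$ is a function of the tables $T_u$ with $u\in\pst{v}$.

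Assign each node $u$ to some root in $\pst{u}$, and let $\xi_r$ be the tuple of tables of the nodes assigned to $r$. The $\xi_r$ are independent and take finitely many values, and $o[v]$ is a function of $\xi_{R\cap\pst{v}}$. For a fixed $r$, the distribution $P$ is a convex combination of the distributions obtained by holding $\xi_r$ constant. By Carath\'eodory's theorem, we can change the distribution of $\xi_r$ to one supported on at most $d$ values without changing $P$. We do so for one root after another.

\ref{nb}$\Rightarrow$\ref{nc}: Let $Y_v$ be the product of the ranges of the $\xi_r$ with $r\in R\cap\pst{v}$. A root $r$ draws $\mu_r:=\xi_r$. At any other node, each component of $\mu_v$ is also a component of $\mu_u$ for some parent $u$, and we copy it from one such parent, fixed in advance. The outcome is $g_v(\mu_v)$.

\ref{nc}$\Rightarrow$\ref{na}: Put $X_e:=Y_v$ for $e\in\out{v}$, so that the input of a node $v$ is a value of $\mu_{\pa{v}}$. The gate draws $\mu_v$ from $L_v$, then draws $o[v]$ from $M_v(\,\cdot\,|\mu_v)$, and sends a copy of $\mu_v$ along each outgoing edge. For these gates, the recursion~\eqref{rec} expands to~\eqref{hbn}.

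Starting from~\ref{nb}, the last two constructions produce a model with the additional properties claimed.
\end{proof}

\appendix

\section{Measure-theoretic background}
\label{appkernel}

Products of measurable spaces carry the product $\sigma$-algebra, so that fixing some arguments of a measurable function leaves a measurable function of the others. A \textbf{Markov kernel} from $X$ to $Z$ assigns to each $x\in X$ a probability measure $K(\,\cdot\,|x)$ on $Z$, such that $K(B|x)$ is measurable in $x$ for each measurable $B\subseteq Z$. These are the normalized stochastic operations of~\cite[App.~A]{Fritz}.

If $g$ is bounded and measurable on $X\times Z$, then $x\mapsto\int g(x,z)\,K(dz|x)$ is measurable. This is clear when $g$ is the indicator of a measurable rectangle, and the general case follows from the monotone class theorem. It shows that the recursion~\eqref{rec} is well defined, and it is needed for any definition of classical correlation in terms of kernels.

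Fritz writes the correlation of a model as the integral over $\lambda_E$ of the product of all gates. He gives this expression its meaning in~\cite[Sec.~5]{Fritz}, by composing the gates along the graph for a fixed value of $o[V]$. Such a composite can be evaluated in layers, where layer $v$ consists of the gate at $v$ and identity kernels on the edges that bypass $v$. An identity kernel hands on its variable unchanged, and composing with a gate means integrating against it. Evaluating the layers from the last to the first is therefore the $o[V]$-component of~\eqref{rec}.

\section{Finitely supported substitutes for probability measures}
\label{apprichter}

We use the finite-dimensional separating hyperplane theorem in the following form~\cite[Thm.~11.3]{Rockafellar}: if a nonempty convex set does not contain $0$, then some nonzero linear functional is nonnegative on it. The set need not be closed. We write $\conv A$ for the set of finite convex combinations of points of $A$.

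\begin{lem}[Richter]
\label{richter}
Let $\nu$ be a probability measure on a measurable space $Z$, and let $f$ be a bounded measurable function from $Z$ to a finite-dimensional real vector space $W$. Then there are finitely many points $z_j\in Z$ and weights $p_j>0$ with $\sum_j p_j=1$ such that $\int f\,d\nu=\sum_j p_j f(z_j)$.
\end{lem}

\begin{proof}
After subtracting a constant, we have $\int f\,d\nu=0$ and must show that $0\in\conv f(Z)$. We use induction on $\dim W$, the case $W=0$ being trivial. If $0\notin\conv f(Z)$, then there is a nonzero linear functional $\ell$ with $\ell\circ f\ge0$. Since $\ell\circ f$ has integral zero, the set $Z_0$ on which it vanishes has measure one. On $Z_0$, the function $f$ takes values in $\ker\ell$ and still has integral zero. The induction hypothesis gives $0\in\conv f(Z_0)\subseteq\conv f(Z)$, a contradiction.
\end{proof}

\end{document}
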